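# An elementary proof of the limit theorem for the empirical likelihood estimator of a regression error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiwitt, Nagel and Neumeyer (2005) gave a uniform stochastic expansion and a Gaussian limit for an empirical likelihood estimator of the error distribution, built from Nadaraya–Watson residuals. We prove their main theorem (homoscedastic model, smooth constraints) without entropy bounds and without earlier results on residuals. The proof rests on one telescoping sum over blocks of neighbouring observations. No condition on the design, the errors, the bandwidth or the constraints is strengthened.

Two examples show that the printed statement needs amending. The kernel needs some regularity, which the original proof uses tacitly; we require only $|K(u)-K(0)|\le C|u|$. The bias constant needs a boundary term, which is negligible when $nh^4\to0$.

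Short title: Residual-based empirical likelihood without entropy bounds

AMS Classification: 62G08, 62G30

Keywords and Phrases: boundary bias, dyadic blocks, empirical likelihood, nonparametric regression, residual empirical process

## 1 Introduction

In the regression model
$$Y_i=m(X_i)+\varepsilon_i\qquad(i=1,\dots,n) \tag{1.1}$$
the distribution function $F$ of the errors has to be estimated from residuals. If $\hat m$ is the Nadaraya–Watson estimator, these are
$$\hat\varepsilon_i=\varepsilon_i-d_i,\qquad d_i=\hat m(X_i)-m(X_i).$$
Write $F_n$ and $\hat F_n$ for the empirical distribution functions of the errors and of the residuals. When a relation $E[g(\varepsilon_1)]=0$ is known, the residuals can be reweighted to satisfy it, following Owen (1988, 2001) and Qin and Lawless (1994). Kiwitt, Nagel and Neumeyer (2005), cited below as KNN, studied the resulting estimator $\overline F_n$. Their main result, Theorem 3.3, gives its expansion and weak limit.

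The difficulty is that $d_i$ depends on the very errors over which one sums. KNN take the expansion of $\hat F_n$ from Akritas and Van Keilegom (2001). From the same paper they take a uniform rate for $\hat m$ and the membership of $\hat m-m$ in a ball of $C^{1+\alpha}[0,1]$. They then use the entropy of this ball, the bracketing central limit theorem and several preservation theorems [see van der Vaart and Wellner (1996)].

We replace these ingredients by one observation. On a short block of neighbouring design points, the kernel values between members of the block are close to $K(0)$. Hence the errors of the block influence its own fitted values essentially through one number, their sum. Once the errors outside the block are fixed, a union bound over the rounded values of that sum removes the dependence. We double the block length repeatedly and add the increments. This gives the expansions of $\hat F_n$ and of $n^{-1}\sum g(\hat\varepsilon_i)$ together, and $\hat m$ is never differentiated. The outside tools are the inequalities of Hoeffding and Bernstein and the classical limit theorems for the true errors.

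The telescoping over nested dyadic blocks comes from Bousquet, Klochkov and Zhivotovskiy (2020), who built on Feldman and Vondrák (2019). They average out the other members of a block. We retain their sum, and this is what reaches the full range of KNN's assumptions (Remark 3.5). Discretizing a parameter and using monotonicity is the classical method for parametric residuals [see Koul (2002)]. The empirical likelihood step follows Owen (2001) and Qin and Lawless (1994).

Entropy bounds have been avoided before under other conditions. Müller, Schick and Wefelmeyer (2004a) treat smooth functionals of leave-one-out residuals. Müller, Schick and Wefelmeyer (2004b) use U-statistics for a smoothed distribution estimator, assuming a Lipschitz error density and more than four moments. Chen, Syrgkanis and Austern (2022) treat finitely many estimating functions whose leave-one-out changes are $o(n^{-1/2})$.

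Section 2 lists the assumptions, including the condition $|K(u)-K(0)|\le C|u|$. Section 3 states the results, with the corrected bias constant. Section 4 shows why the printed statement must be amended in these two places; it is not needed for the proof. The appendices contain the whole proof. All comments on KNN refer to the 2005 text.

## 2 Model and assumptions

For a kernel $K$ and a bandwidth $h=h_n$, put $N=nh$ and
$$\hat f_X(x)=\frac1N\sum_{j=1}^nK\Big(\frac{X_j-x}{h}\Big),\qquad w_{ij}=\frac{K((X_j-X_i)/h)}{N\hat f_X(X_i)},\qquad \hat m(X_i)=\sum_{j=1}^n w_{ij}Y_j .$$
The following conditions on model (1.1) are those of KNN.

**(M1)** The $X_i$ are i.i.d. on $[0,1]$. There, their density $f_X$ is twice continuously differentiable and bounded away from zero. The function $m$ has two bounded continuous derivatives on $(0,1)$.

**(M2)** The $\varepsilon_i$ are i.i.d. and independent of the design. They have mean zero, variance $\sigma^2\in(0,\infty)$ and a bounded, continuous, positive density $f$.

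**(M3)** For some $\gamma,\beta,C>0$ we have $|F(y+z)-F(y)-zf(y)|\le C|z|^{1+\beta}$ whenever $y\in\mathbb R$ and $|z|\le\gamma$.

**(K)** $K$ is a compactly supported symmetric probability density.

**(H)** $nh^4=O(1)$, $nh^{3+2\alpha}/\log(1/h)\to\infty$ for some $\alpha>0$, and $n^\beta h^{1+\beta}/(\log(1/h))^{1+\beta}\to\infty$.

**(A)** The function $g=(g_1,\dots,g_k)^T$ satisfies $E[g(\varepsilon_1)]=0$ and $E\|g(\varepsilon_1)\|^2<\infty$.

**(G1)** Each $g_j$ is continuously differentiable, $E|g_j'(\varepsilon_1)|<\infty$, and for $|z|\le\gamma$
$$\big|E[g_j(\varepsilon_1+z)-g_j(\varepsilon_1)-zg_j'(\varepsilon_1)]\big|\le C|z|^{1+\beta}.$$

**(G2)** For some $\delta>0$ and $0<\kappa<2(1+\alpha)$, the modulus
$$\omega(e,\xi)=\sup\{\|g(e+z)-g(e+z')\|:\ |z|,|z'|\le\delta,\ |z-z'|\le\xi\}$$
satisfies $(E[\omega^2(\varepsilon_1,\xi)])^{1/2}\le C\xi^{1/\kappa}$ for all $\xi>0$.

**(S)** $\Sigma=E[g(\varepsilon_1)g(\varepsilon_1)^T]$ is positive definite.

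KNN also impose two solvability conditions on the observed residuals, which we do not need. We make one requirement on the kernel explicit.

**(K0)** $|K(u)-K(0)|\le C|u|$ for all $u\in\mathbb R$.

**Remark 2.1** KNN print no regularity condition on $K$. Their proof, however, places $\hat m-m$ in $C^{1+\alpha}[0,1]$, which presupposes a kernel with a Hölder continuous derivative. Every such kernel satisfies (K0). So do the Epanechnikov, triangular and uniform kernels, for which $\hat m$ is not differentiable. Kernels violating (K0) are not covered here, and Example 4.2 shows that the condition cannot simply be deleted.

## 3 Main asymptotic results

The estimator is
$$\overline F_n(y)=\sum_{i=1}^np_iI\{\hat\varepsilon_i\le y\},$$
where $(p_i)$ maximizes $\prod p_i$ among positive weights with $\sum p_i=1$ and $\sum p_ig(\hat\varepsilon_i)=0$. If the residuals or the weights are undefined, $\overline F_n$ may be chosen arbitrarily.

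Let $\bar\varepsilon=n^{-1}\sum\varepsilon_i$, $D=E[g'(\varepsilon_1)]$, $U(y)=E[g(\varepsilon_1)I\{\varepsilon_1\le y\}]$ and $\mu_2=\int u^2K(u)\,du$. Define
$$B=\frac{\mu_2}2\int_0^1\big((mf_X)''-mf_X''\big)(x)\,dx,\qquad c_K=\int_0^\infty\frac{\int_t^\infty uK(u)\,du}{\int_{-\infty}^tK(u)\,du}\,dt,$$
$$B_*=B+c_K\big(m'(0)f_X(0)-m'(1)f_X(1)\big),$$
where $m'(0)$ and $m'(1)$ are one-sided limits. The first proposition deals with the residuals and the second with the weights.

**Proposition 3.1** *Under the assumptions of section 2, including (K0),*
$$\sup_{y\in\mathbb R}\big|\hat F_n(y)-F_n(y)-f(y)(\bar\varepsilon+h^2B_*)\big|=o_P(n^{-1/2}), \tag{3.1}$$
$$\frac1n\sum_{i=1}^ng(\hat\varepsilon_i)=\frac1n\sum_{i=1}^ng(\varepsilon_i)-D(\bar\varepsilon+h^2B_*)+o_P(n^{-1/2}). \tag{3.2}$$

**Proposition 3.2** *Under the same assumptions, the maximizing weights exist and are unique with probability tending to one. Uniformly in $y\in\mathbb R$,*
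$$\overline F_n(y)=\hat F_n(y)-U(y)^T\Sigma^{-1}\frac1n\sum_{i=1}^ng(\hat\varepsilon_i)+o_P(n^{-1/2}).$$

**Theorem 3.3** *Assume (M1)–(M3), (K), (K0), (H), (A), (G1), (G2) and (S). Put*
$$H_y(e)=I\{e\le y\}-F(y)+f(y)e-U(y)^T\Sigma^{-1}(g(e)-De),$$
$$\overline b(y)=h^2B_*\big(f(y)+U(y)^T\Sigma^{-1}D\big).$$
*Then, uniformly in $y\in\mathbb R$,*
$$\overline F_n(y)=F(y)+\overline b(y)+\frac1n\sum_{i=1}^nH_y(\varepsilon_i)+o_P(n^{-1/2}).$$
*Moreover, $\sqrt n(\overline F_n-F-\overline b)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance function $E[H_y(\varepsilon_1)H_z(\varepsilon_1)]$.*

**Remark 3.4** The function $H_y$ is the influence function of KNN, and multiplying out $E[H_yH_z]$ gives their covariance formula. Their bias has $B$ in place of $B_*$. The two conclusions coincide if $nh^4\to0$ or if $m'(0)f_X(0)=m'(1)f_X(1)$. In general the version with $B$ is false (Example 4.1).

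**Remark 3.5** The exponents in the proof fit together as follows. Condition (G2) makes $g$ Hölder of some order $s>1/3$, with a square integrable constant. Replacing the kernel by $K(0)$ within blocks of $r$ observations changes $d_i$ by about $r^{3/2}/N^2$. Up to logarithms, the step from block length $r$ to $2r$ then costs
$$\frac nr\,\sqrt r\,\Big(\frac{r^{3/2}}{N^2}\Big)^s=\sqrt n\,\Big(\frac rN\Big)^{(3s-1)/2}(N^sh)^{-1/2}.$$
By (H) this is $o(\sqrt n)$ for all $r\le N$. Deleting the block instead would change $d_i$ by about $\sqrt r/N$, which is too much for short blocks.

## 4 Discussion of the asymptotic results

**Example 4.1** (The boundary term.) Near the endpoints, $\hat m$ has a bias of order $h$ on intervals of length of order $h$. These intervals contribute to the average bias at the same order $h^2$ as the interior.

Take a uniform design, $m(x)=3x^2$, standard normal errors, $g(e)=e^2-1$ and $h=n^{-1/4}$. Let $K$ satisfy (K) and (K0); it may be as smooth as one likes. Then $D=0$, $B=3\mu_2$ and $B_*=3\mu_2-6c_K$. Since
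$$c_K\ge\int_0^\infty\!\!\int_t^\infty uK(u)\,du\,dt=\mu_2/2,$$
we have $B_*\le0<B$. By Theorem 3.3, the process centered with $B$ has limiting mean $-6c_Kf(y)\ne0$.

**Example 4.2** (Condition (K) alone is not enough.) Let $K(u)=|u|^{-9/10}/20$ for $0<|u|\le1$ and $K(u)=0$ otherwise. Take a uniform design, $m=0$, standard normal errors, $g=\sin$ and $h=n^{-1/4}$. All assumptions except (K0) hold.

Given the design, the residuals are centered Gaussian with variances $1+v_i$, where $v_i=\sum_jw_{ij}^2\le1$. If the design points are ordered, then $w_{ij}\le1/|i-j|$ for $i\ne j$. Thus $(w_{ij})$ has row sums $1$, column sums $O(\log n)$ and squared operator norm $O(\log n)$. Put $a_n=\sqrt{(\log n)/n}$. The Poincaré inequality $\operatorname{Var}\Psi(Z)\le E\|\nabla\Psi(Z)\|^2$ for standard normal vectors $Z$ shows that $\int\psi\,d\hat F_n$ is within $O_P(a_n)$ of its conditional mean whenever $\psi'$ is bounded.

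Taking $\psi=\sin$ and $\psi=\sin^2$, we see that the $g(\hat\varepsilon_i)$ have average $O_P(a_n)$ and average square at least $0.4+o_P(1)$. The construction of the weights in the proof of Proposition 3.2 then gives $\max_i|np_i-1|=O_P(a_n)$. Taking $\psi(y)=e^{-y^2}$, we obtain for some $c>0$
$$2\|\overline F_n-F\|_\infty\ \ge\ \frac1n\sum_i\big(3^{-1/2}-(3+2v_i)^{-1/2}\big)+O_P(a_n)\ \ge\ \frac cn\sum_iv_i+O_P(a_n).$$

With probability at least $1/2-1/10$, a given (unordered) point $X_i$ has a neighbour within $1/n$ and satisfies $\hat f_X(X_i)\le10$. In that case $v_i\ge N^{-1/5}/200^2$. With probability at least $1/4$, a fifth or more of the points have this property. Since $N^{-1/5}=n^{-3/20}$, the distance $\|\overline F_n-F\|_\infty$ is not $O_P(n^{-1/2})$.

## A Appendix: Auxiliary results

The assumptions of Theorem 3.3 are in force and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. We write "whp" for "with probability tending to one". Rescaling $K$ and $h$ changes neither $\hat m$ nor $h^2B_*$, so let $K$ vanish outside $[-1,1]$. By (K0) it is bounded.

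Condition (H) implies $n^{-1/3}\le h\le Cn^{-1/4}$ and $\alpha<1/2$. We may assume $\beta\le1$, because otherwise all assumptions also hold with $\beta=1$. Fix $s$ with
$$\frac1{2(1+\alpha)}<s<\min\Big(\frac1\kappa,\frac12\Big).$$
Then (H), which gives $N\ge h^{-2-2\alpha}$, yields
$$\tfrac13<s<\tfrac12,\qquad N^sh\ge n^{c},\qquad h^2\le CN^{-1/2},\qquad N^{-(1+\beta)/2}=o(n^{-1/2}). \tag{A.1}$$
Put $L(e)=\sum_{l\ge0}(2^{-l}\delta)^{-s}\omega(e,2^{1-l}\delta)$. By (G2) and Minkowski's inequality, $E[L^2(\varepsilon_1)]<\infty$. Choosing $l$ with $2^{-l}\delta<|z-z'|\le2^{1-l}\delta$ shows that
$$\|g(e+z)-g(e+z')\|\le L(e)|z-z'|^s\qquad(|z|,|z'|\le\delta). \tag{A.2}$$

The first lemma is known. Part (ii) is Bernstein's inequality. Part (i) is a standard symmetrization bound [compare de la Peña, Lai and Shao (2009, Chapter 2)], whose proof we include.

**Lemma A.1** *Let $\xi_1,\dots,\xi_l$ be independent, with $v=\sum E[\xi_i^2]<\infty$. Put $S=\sum(\xi_i-E\xi_i)$ and let $x\ge1$.*

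*(i) $P\big(|S|>5x(v+\sum\xi_i^2)^{1/2}\big)\le4e^{-x^2/2}$.*

*(ii) If all $|\xi_i|\le M$, then $P(|S|>x\sqrt v+Mx^2)\le2e^{-x^2/2}$.*

**Proof of (i).** Let $(\xi_i')$ be an independent copy of $(\xi_i)$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ both $|\sum(\xi_i'-E\xi_i)|\le2\sqrt v$ and $\sum\xi_i'^2\le4v$. If the event in (i) also occurs, then
$$\Big|\sum(\xi_i-\xi_i')\Big|>3x\Big(v+\sum\xi_i^2\Big)^{1/2}\ge x\Big(\sum(\xi_i-\xi_i')^2\Big)^{1/2}.$$
The differences $\xi_i-\xi_i'$ are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of this event by $2e^{-x^2/2}$. $\square$

We always take $x^2=100\log n$ and apply the lemma to $O(n^{21})$ sums in total. Its bounds therefore hold whp for all of them at once.

Next, write
$$d_i=b_i+\sum_jw_{ij}\varepsilon_j,\qquad b_i=\sum_jw_{ij}\big(m(X_j)-m(X_i)\big).$$

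**Lemma A.2** *(i) Whp every interval of length $h$ contains at most $CN$ design points, and for all $i,j$*
$$w_{ij}\le\frac CN,\qquad|w_{ij}-w_{ii}|\le\frac{C|X_i-X_j|}{Nh},\qquad|b_i|\le\frac C{\sqrt N}+Ch\,I\{X_i\notin[h,1-h]\}.$$

*(ii) $n^{-1}\sum d_i^2=O_P(1/N)$.*

*(iii) $n^{-1}\sum d_i=\bar\varepsilon+h^2B_*+o_P(n^{-1/2})$.*

**Proof.** Let $K_h(u)=K(u/h)/h$ and
$$f_h(x)=E[K_h(X_1-x)],\qquad\rho_h(x)=E[K_h(X_1-x)(m(X_1)-m(x))].$$
By (M1) and (K), we have $c\le f_h\le C$ and $|\rho_h|\le Ch$ on $(0,1)$. On $[h,1-h]$, Taylor's formula gives $|\rho_h|\le Ch^2$ and $|f_h-f_X|\le Ch$.

(i). Apply Lemma A.1 (ii) to the numbers of design points in the intervals $[lh,(l+1)h]$. This gives the first claim. Applied conditionally on $X_i$, it also shows that whp, for all $i$,
$$|\hat f_X(X_i)-f_h(X_i)|\le C\sqrt{\frac{\log n}N},\qquad|\hat f_X(X_i)b_i-\rho_h(X_i)|\le Ch\sqrt{\frac{\log n}N}. \tag{A.3}$$
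In particular $\hat f_X(X_i)\ge c$. The other claims follow from (K0) and (A.1).

(ii). For a design as in (i), the conditional mean of $d_i^2$ is $b_i^2+\sigma^2\sum_jw_{ij}^2\le b_i^2+C/N$. Its average over $i$ is at most $C/N+Ch^3\le C/N$.

(iii). Put
$$Q_{ij}=\frac{K_h(X_j-X_i)(Y_j-m(X_i))}{f_h(X_i)}-\varepsilon_j .$$
By (A.3) and (ii),
$$\bar\varepsilon+\frac1{n^2}\sum_{i,j}Q_{ij}=\frac1n\sum_id_i\frac{\hat f_X(X_i)}{f_h(X_i)}=\frac1n\sum_id_i+o_P(n^{-1/2}).$$
The terms with $i=j$ contribute $O_P(1/N)$. For the others, $E[Q_{12}^2]=O(1/h)$ and
$$E[Q_{12}\mid X_1,\varepsilon_1]=\frac{\rho_h(X_1)}{f_h(X_1)}=O(h),$$
$$E[Q_{12}\mid X_2,\varepsilon_2]=\varepsilon_2\Big(\int_0^1K_h(X_2-x)\frac{f_X(x)}{f_h(x)}\,dx-1\Big)+O(h).$$
The last integral is bounded, and equals $1+O(h)$ for $X_2\in[2h,1-2h]$. So both conditional means tend to zero in $L_2$. Counting pairs of terms with one or two common indices shows that $n^{-2}\sum_{i\ne j}Q_{ij}$ has variance $o(1/n)+O(1/(n^2h))=o(1/n)$.

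It remains to compute $E[Q_{12}]=\int_0^1(\rho_h/f_h)f_X\,dx$. For fixed $x,t\in(0,1)$, Taylor's formula and the symmetry of $K$ give
$$\frac{\rho_h(x)}{h^2}\to\frac{\mu_2}2\big((mf_X)''-mf_X''\big)(x),\qquad\frac{\rho_h(th)}{hf_h(th)}\to m'(0)\,\frac{\int_t^1uK(u)\,du}{\int_{-1}^tK(u)\,du}.$$
At $1-th$ the second limit holds with $-m'(1)$ in place of $m'(0)$. Apply dominated convergence on $[h,1-h]$ and, after substitution, on the two end intervals. This yields $E[Q_{12}]=h^2B_*+o(h^2)$. Since $h^2=O(n^{-1/2})$, (iii) follows. $\square$

For the next lemma and the proof of Proposition 3.1, we condition on a design as in Lemma A.2 (i) and relabel so that $X_1<\dots<X_n$. The errors remain i.i.d., and all bounds are uniform over such designs.

Let $R$ be the power of two with $N/2<R\le N$. For $r=1,2,4,\dots,R$, let $\mathcal P_r$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length $r$, the last possibly shorter. It has at most $2n/r$ blocks. Write $\|a\|_J=\max_{i\in J}|a_i|$, and let
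$$\Gamma=n^{-3}\mathbb Z\cap[-n^2,n^2].$$
For $r<R$ and $i\in J\in\mathcal P_r$, let $z_J$ be a point of $\Gamma$ nearest to $\sum_{j\in J}\varepsilon_j$, and define
$$t_i^{(r)}=b_i+\sum_{j\notin J}w_{ij}\varepsilon_j,\qquad d_i^{(r)}=t_i^{(r)}+w_{ii}z_J .$$
On $J$, the vector $d^{(r)}$ depends on the errors of $J$ only through $z_J$. At the last level put $t^{(R)}=d^{(R)}=0$.

**Lemma A.3** *Whp, for all $r=1,2,4,\dots,R$,*
$$\sum_{J\in\mathcal P_r}\|d-d^{(r)}\|_J\le\Delta_r:=\frac{\sqrt r\,\log^2n}{Nh}.$$
*In particular, whp $\max_i|d_i|\le\Delta_R$, and $\Delta_R\to0$.*

**Proof.** Whp $\sum|\varepsilon_j|\le n^2$, so each $z_J$ is within $n^{-3}$ of its block sum. For $i\in J\in\mathcal P_r$ we write
$$d_i-d_i^{(r)}=\sum_ju_{ij}\varepsilon_j+\zeta_i,\qquad u_J=\Big(\sum_j\max_{i\in J}u_{ij}^2\Big)^{1/2},$$
with the following choices.

If $r<R$, take $u_{ij}=(w_{ij}-w_{ii})I\{j\in J\}$. Then $|\zeta_i|\le n^{-3}$, and $u_J$ is at most $C\sqrt r/(Nh)$ times the diameter of $\{X_i:i\in J\}$. These diameters add up to at most one.

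If $r=R$, take $u_{ij}=w_{ij}$ and $\zeta_i=b_i$. At most $CN$ indices $j$ contribute to $u_J$, so $u_J\le C/\sqrt N$. There are at most $C/h$ blocks, and only a bounded number of them contain design points outside $[h,1-h]$.

In both cases Lemma A.2 (i) and (A.1) give
$$\sum_{J\in\mathcal P_r}\big(u_J+\|\zeta\|_J\big)\le\frac{C\sqrt r}{Nh}.$$
By Lemma A.1 (i), whp for all $r$, $J$ and $i\in J$,
$$\Big|\sum_ju_{ij}\varepsilon_j\Big|\le C\sqrt{\log n}\;W_J,\qquad W_J=\Big(\sum_j(\sigma^2+\varepsilon_j^2)\max_{l\in J}u_{lj}^2\Big)^{1/2}.$$
Since $E[W_J]\le Cu_J$, Markov's inequality shows that $\sum_JW_J$ exceeds $(\log n)^{5/4}\sqrt r/(Nh)$ with probability $O((\log n)^{-5/4})$. A union bound over the $O(\log n)$ values of $r$ proves the inequality. Finally, $\Delta_R\le(\log n)^2/(\sqrt Nh)\to0$ by (A.1). $\square$

## B Appendix: Proofs of main results

### Proof of Proposition 3.1

Let $[a]$ be the point of $[-\delta,\delta]$ nearest to $a\in\mathbb R$. We treat two kinds of function together:
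$$\varphi(e,a)=g_j(e-[a])\quad\text{with }\theta=0,\qquad\qquad\varphi(e,a)=I\{e\le a\}\quad\text{with }\theta=1 .$$
For a vector $a$, random or not, put
$$T_J(a)=\sum_{i\in J}\Big(\varphi(\varepsilon_i,a_i)-\int\varphi(e,a_i)f(e)\,de\Big),\qquad T=T_{\{1,\dots,n\}}.$$
A real number $y$ is identified with the constant vector $(y,\dots,y)$.

*Step 1: one block.* For $r<R$ and $J\in\mathcal P_r$, let $\mathcal A_r(J)$ consist of the $O(n^{10})$ vectors
$$(y+t_i+w_{ii}z)_{i\in J},\qquad y,z\in\Gamma,\quad t\in\{t^{(r)},t^{(2r)}\}.$$
None of them involves an error with index in $J$. Condition on the errors outside $J$ and take $a,a'\in\mathcal A_r(J)$. The variables $\xi_i=\varphi(\varepsilon_i,a_i)-\varphi(\varepsilon_i,a_i')$, $i\in J$, are then independent.

If $\theta=0$, (A.2) gives $|\xi_i|\le L(\varepsilon_i)\|a-a'\|_J^s$, and we use Lemma A.1 (i). If $\theta=1$, then $|\xi_i|\le1$ and $E[\xi_i^2]\le\min(1,C\|a-a'\|_J)\le C\|a-a'\|_J^{2s}$, and we use Lemma A.1 (ii). With $V_J=\sum_{i\in J}(1+L^2(\varepsilon_i))$, we find that whp
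$$|T_J(a)-T_J(a')|\le C\sqrt{V_J\log n}\,\|a-a'\|_J^s+C\theta\log n \tag{B.1}$$
for all $r<R$, $J\in\mathcal P_r$ and $a,a'\in\mathcal A_r(J)$. As the bound is simultaneous, $a$ and $a'$ may now be selected using all the data.

*Step 2: one level.* We work on the event where (B.1) and Lemma A.3 hold, $\sum_iL^2(\varepsilon_i)\le Cn$, and $\sum_i|\varepsilon_i|\le n^2$. Its probability tends to one.

Suppose that $a,a'\in\mathbb R^n$ restrict to members of $\mathcal A_r(J)$ on every $J\in\mathcal P_r$, and that $\sum_J\|a-a'\|_J\le C\Delta_r$. Hölder's inequality gives
$$\sum_{J\in\mathcal P_r}\sqrt{V_J}\,\|a-a'\|_J^s\le C\sqrt n\,\Big(\frac nr\Big)^{1/2-s}\Delta_r^s\le C\sqrt n\,\Big(\frac rN\Big)^{(3s-1)/2}\frac{\log n}{(N^sh)^{1/2}}.$$
Summing (B.1) over the blocks and using (A.1), we obtain
$$|T(a)-T(a')|\le n^{1/2-c}+C\theta\,\frac nr\log n. \tag{B.2}$$
Each block of $\mathcal P_{2r}$ is a union of at most two blocks of $\mathcal P_r$. By Lemma A.3, (B.2) therefore applies to $a=y+d^{(r)}$ and $a'=y+d^{(2r)}$ for every $y\in\Gamma$. Add these bounds from level $r$ upwards and recall that $d^{(R)}=0$. This gives, for every $r<R$,
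$$\max_{y\in\Gamma}\big|T(y+d^{(r)})-T(y)\big|\le Cn^{1/2-c}\log n+C\theta\,\frac nr\log n. \tag{B.3}$$

*Step 3: proof of (3.2).* Let $\theta=0$ and take $r=1$, $y=0$ in (B.3). Since $|d_i-d_i^{(1)}|\le n^{-3}$, (A.2) gives $|T(d)-T(d^{(1)})|\le Cn^{1-3s}\le C$. Hence $T(d)-T(0)=o_P(\sqrt n)$. On the other hand, $\max|d_i|\le\min(\gamma,\delta)$, so (G1) gives
$$T(d)-T(0)=\sum_i\big(g_j(\hat\varepsilon_i)-g_j(\varepsilon_i)\big)+E[g_j'(\varepsilon_1)]\sum_id_i+O\Big(\sum_i|d_i|^{1+\beta}\Big).$$
By Jensen's inequality, Lemma A.2 (ii) and (A.1),
$$\frac1n\sum_i|d_i|^{1+\beta}=O_P\big(N^{-(1+\beta)/2}\big)=o_P(n^{-1/2}). \tag{B.4}$$
Now (3.2) follows from Lemma A.2 (iii).

*Step 4: proof of (3.1).* Let $\theta=1$. By (M3), (B.4) and Lemma A.2 (iii), it suffices to show that
$$Z_n(y)=T(y+d)-T(y)=n\big(\hat F_n(y)-F_n(y)\big)-\sum_i\big(F(y+d_i)-F(y)\big)$$
is $o_P(\sqrt n)$ uniformly in $y$.

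Choose the power of two $r$ with $\sqrt n\log^2n\le r<2\sqrt n\log^2n$. Then $r<R$, because $N\ge n^{2/3}$. For $J\in\mathcal P_r$, let $\tau_J$ be $\|d-d^{(r)}\|_J$ rounded up to a point of $\Gamma$, and put $d_i^\pm=d_i^{(r)}\pm\tau_J$ for $i\in J$. Then $d_i^-\le d_i\le d_i^+$ and $\sum_J\tau_J\le2\Delta_r$.

For $y\in\Gamma\cap[-n,n]$ we have $y\pm\tau_J\in\Gamma$, so (B.2) applies to the pair $y+d^\pm$, $y+d^{(r)}$. Together with (B.3), this gives $T(y+d^\pm)-T(y)=o(\sqrt n)$ uniformly over such $y$. By monotonicity of the indicator and boundedness of $f$,
$$T(y+d^-)-Cr\Delta_r\le T(y+d)\le T(y+d^+)+Cr\Delta_r .$$
Since $Nh\ge n^{1/3}$, we have $r\Delta_r=O(n^{5/12}\log^5n)=o(\sqrt n)$. This proves the claim on $\Gamma\cap[-n,n]$.

With probability $1-O(1/n)$, no two errors are within $n^{-3}$ of each other and all lie in $[1-n,n-1]$. For $y$ between adjacent grid points $y_1<y_2$, monotonicity of $\hat F_n$ then gives $Z_n(y_1)-2\le Z_n(y)\le Z_n(y_2)+2$. For $|y|>n$ we have $\hat F_n(y)=F_n(y)$, so $|Z_n(y)|\le nP(|\varepsilon_1|\ge n-1)=O(1/n)$. $\square$

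### Proof of Proposition 3.2

Write $\hat g_i=g(\hat\varepsilon_i)$ and $\bar g=n^{-1}\sum\hat g_i$. By (3.2), (A) and (H), $\bar g=O_P(n^{-1/2})$. By (A.2) and Lemma A.3,
$$\frac1n\sum_i\|\hat g_i-g(\varepsilon_i)\|^2=o_P(1).$$
Furthermore,
$$\sup_y\frac1n\sum_i\big|I\{\hat\varepsilon_i\le y\}-I\{\varepsilon_i\le y\}\big|\le2\|F_n-F\|_\infty+C\max_i|d_i|=o_P(1).$$
By the triangle and Cauchy–Schwarz inequalities, these two bounds carry the following statements over from the errors to the residuals:
$$\max_i\|\hat g_i\|=o_P(\sqrt n),\qquad\frac1n\sum_i\hat g_i\hat g_i^T=\Sigma+o_P(1),\qquad\sup_y\Big\|\frac1n\sum_i\hat g_iI\{\hat\varepsilon_i\le y\}-U(y)\Big\|=o_P(1). \tag{B.5}$$
For the errors, the first follows from $E\|g(\varepsilon_1)\|^2<\infty$ and the second is the law of large numbers. The third is the usual Glivenko–Cantelli argument, applied to the positive and negative parts of each $g_j$.

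Let $\lambda$ be half the least eigenvalue of $\Sigma$, and put $\varrho=4\|\bar g\|/\lambda+n^{-1/2}$. Whp $\varrho\max_i\|\hat g_i\|\le1/2$. Since $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, whp on the whole sphere $\|\eta\|=\varrho$,
$$\ell(\eta):=\frac1n\sum_i\log(1+\eta^T\hat g_i)\le\varrho\|\bar g\|-\frac{\lambda\varrho^2}4<0=\ell(0).$$
So $\ell$ has a stationary point $\hat\eta$ with $\|\hat\eta\|<\varrho$. Put
$$p_i=\frac1{n(1+\hat\eta^T\hat g_i)}>0 .$$
Stationarity means $\sum p_i\hat g_i=0$, and hence $\sum p_i=\sum p_i(1+\hat\eta^T\hat g_i)=1$. Any feasible weights $q_i$ satisfy $n^{-1}\sum q_i/p_i=1$. By the inequality of arithmetic and geometric means, $\prod q_i\le\prod p_i$, with equality only for $q=p$. Thus $p$ is the unique maximizer.

Since $\max_i|\hat\eta^T\hat g_i|=o_P(1)$, we have $np_i=1-(1+o_P(1))\hat\eta^T\hat g_i$ uniformly in $i$. Insert this into $\sum p_i\hat g_i=0$ and into the definition of $\overline F_n$. By (B.5),
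$$\bar g=(\Sigma+o_P(1))\hat\eta,\qquad\overline F_n(y)=\hat F_n(y)-(U(y)+o_P(1))^T\hat\eta,$$
uniformly in $y$. As $\hat\eta=O_P(n^{-1/2})$, the expansion follows. $\square$

### Proof of Theorem 3.3

Substituting (3.1) and (3.2) into Proposition 3.2 gives the expansion. Its leading term is
$$\frac1{\sqrt n}\sum_iH_y(\varepsilon_i)=\sqrt n\big(F_n(y)-F(y)\big)+f(y)\sqrt n\,\bar\varepsilon-U(y)^T\Sigma^{-1}\frac1{\sqrt n}\sum_i\big(g(\varepsilon_i)-D\varepsilon_i\big).$$
The first summand is asymptotically tight by Donsker's (1952) theorem for the empirical distribution function. The others are fixed bounded functions of $y$ with $O_P(1)$ coefficients. Hence the sum is asymptotically tight. The multivariate central limit theorem identifies its finite-dimensional limits as centered Gaussian with covariance $E[H_y(\varepsilon_1)H_z(\varepsilon_1)]$. $\square$

## C References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

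O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). *Sharper bounds for uniformly stable algorithms.* Conference on Learning Theory. arXiv:1910.07833.

Q. Chen, V. Syrgkanis and M. Austern (2022). *Debiased machine learning without sample-splitting for stable estimators.* arXiv:2206.01825.

V. H. de la Peña, T. L. Lai and Q.-M. Shao (2009). *Self-Normalized Processes: Limit Theory and Statistical Applications.* Springer, Berlin.

M. D. Donsker (1952). *Justification and extension of Doob's heuristic approach to the Kolmogorov–Smirnov theorems.* Ann. Math. Statist. 23, 277–281.

V. Feldman and J. Vondrák (2019). *High probability generalization bounds for uniformly stable algorithms with nearly optimal rate.* Conference on Learning Theory.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2005). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Technical report, SFB 475, version of October 13, 2005. http://hdl.handle.net/2003/21671

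H. L. Koul (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*, second edition. Springer, New York.

U. U. Müller, A. Schick and W. Wefelmeyer (2004a). *Estimating linear functionals of the error distribution in nonparametric regression.* J. Statist. Plann. Inference 119, 75–93.

U. U. Müller, A. Schick and W. Wefelmeyer (2004b). *Estimating the error distribution function in nonparametric regression.* Technical report. arXiv:1810.01645.

A. B. Owen (1988). *Empirical likelihood ratio confidence intervals for a single functional.* Biometrika 75, 237–249.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall/CRC.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
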